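\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Lin}{\mathcal{L}(\R^n,\R^m)}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Int}{Int}

\begin{document}

\title[Pareto sets of generic strongly convex problems]
{Pareto sets of generic smooth strongly convex problems in the range $3(m-1)/2\leq n\leq 2m-4$}
\author{Claude}
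\date{Autonomous unpublished manuscript}

\begin{abstract}
A strongly convex $C^\infty$ problem with $m$ objectives and $n\geq m$ variables is known to become simplicial after a generic linear perturbation if $n>2m-4$.
We determine which spaces replace the simplex in the range $3(m-1)/2\leq n\leq 2m-4$.
After a generic linear perturbation, the Pareto set and the Pareto front are homeomorphic to an $(m-1)$-disk in which a family of arcs has been collapsed.
This space is determined by a compact smooth manifold $Y$ of dimension $2m-4-n$, which parametrizes the arcs, and by the line bundle $L$ of their directions.
The bundle $TY\oplus L^{\oplus(n-m+2)}$ is stably trivial.
Conversely, every pair $(Y,L)$ with this property is realized by a non-empty open set of strongly convex $C^\infty$ problems.
The pair can be recovered from the Pareto set up to homeomorphism.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

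Throughout, $n$ is the number of variables, $m$ is the number of objectives, and $M=\{1,\dots,m\}$.
The word smooth means of class $C^\infty$.

Let $f=(f_1,\dots,f_m):\R^n\to\R^m$ be a mapping.
Its \emph{Pareto set} $X^*(f)$ consists of the points $x$ for which no point $x'$ satisfies both $f(x')\neq f(x)$ and $f_i(x')\leq f_i(x)$ for all $i\in M$.
Its \emph{Pareto front} is $f(X^*(f))$.
For a non-empty subset $I$ of $M$, put $f_I=(f_i)_{i\in I}$.
We write
\[
\Delta=\Delta^{m-1}=\Bigl\{w\in\R^m \Bigm| \sum_{i=1}^m w_i=1,\ w_i\geq0\Bigr\},
\]
and $\Delta_I$ is the face on which $w_i=0$ for $i\notin I$.
Following \cite{HHIKT,HI}, the problem of minimizing $f$ is called \emph{$C^r$ simplicial} if some $C^r$ mapping $\Delta\to X^*(f)$ restricts to a $C^r$ diffeomorphism $\Delta_I\to X^*(f_I)$ for every $I$, and $f$ is a $C^r$ embedding on every $X^*(f_I)$.

The mapping $f$ is \emph{strongly convex} if, for some $\alpha>0$, all the functions $f_i(x)-\frac{\alpha}{2}\norm{x}^2$ are convex.
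Let $\mathcal{C}(n,m)$ be the space of smooth strongly convex mappings $\R^n\to\R^m$, with the topology of $C^\infty$ convergence on compact sets.
Let $\Lin$ be the space of linear mappings $\R^n\to\R^m$.
For $s\in M$, let $\Lin_s$ be the subspace on which the $s$-th component vanishes.

Hamada, Hayano, Ichiki, Kabata and Teramoto \cite{HHIKT} proved that $f\in\mathcal{C}(n,m)$ gives a $C^\infty$ simplicial problem if $df$ has rank $m-1$ on $X^*(f)$.
They also proved that this rank condition is generic when $n$ is large.
Hamada and Ichiki refined the second statement as follows.

\begin{theorem}[{\cite[Theorem 4]{HI}}]\label{thm:known}
Suppose that $n\geq m$, $n-2m+4>0$, $2\leq r\leq\infty$ and $s\in M$.
If $f:\R^n\to\R^m$ is a strongly convex $C^r$ mapping, then the problem of minimizing $f+\pi$ is $C^{r-1}$ simplicial for almost every $\pi\in\Lin_s$.
\end{theorem}

The dimension assumption is needed for the rank condition to be generic \cite[Remark 4.4]{HHIKT}.
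Later work estimated the size of the exceptional set under the same assumption \cite{Ichiki}.
In all dimensions, the Pareto set of a strongly convex problem is a continuous image of $\Delta$ \cite{HI,MHI}, and generic Pareto sets are stratified sets \cite{deMelo,LP}, as envisaged by Smale \cite{Smale}.
Points with more than one multiplier are discussed in \cite{GPD}.
These results do not say which spaces occur as generic Pareto sets when $n\leq 2m-4$.

The purpose of this paper is to list these spaces under the assumption
\begin{align}\label{eq:range}
\tfrac32(m-1)\leq n\leq 2m-4.
\end{align}
We always put
\[
k=m-1,\qquad d=2m-4-n,\qquad p=n-m+2.
\]
Then $k=d+p+1$ and $n=d+2p$.
The assumption \eqref{eq:range} means that $d\geq0$ and $p\geq d+3$, and the last inequality is equivalent to $k\geq 2d+4$.

\begin{definition}\label{def:model}
A \emph{pair} $(Y,L)$ consists of a compact smooth $d$-manifold $Y$ and a real line bundle $L$ over $Y$.
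The manifold may be empty or disconnected, and it may have boundary.
The pair is \emph{admissible} if $TY\oplus L^{\oplus p}$ is stably trivial.
Two pairs $(Y,L)$ and $(Y',L')$ are \emph{diffeomorphic} (resp., \emph{homeomorphic}) if some diffeomorphism (resp., homeomorphism) $Y\to Y'$ pulls $L'$ back to a bundle isomorphic to $L$.

Choose a metric on $L$ and a smooth function $\rho:Y\to[0,\infty)$ with $\rho^{-1}(0)=\partial Y$ and $d\rho\neq0$ on $\partial Y$.
Then
\[
N(Y,L)=\{(y,t)\mid y\in Y,\ t\in L_y,\ \norm{t}^2\leq\rho(y)\}
\]
is a compact smooth $(d+1)$-manifold with boundary.
The fibers of $N(Y,L)\to Y$ are arcs over $\Int Y$ and points over $\partial Y$.
Embed $N(Y,L)$ in the disk $D^k$ \emph{neatly}, that is, so that it meets $\partial D^k$ transversely and exactly in its boundary.
The \emph{pinched disk} $P(Y,L)$ is obtained from $D^k$ by collapsing each fiber to a point.
\end{definition}

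We regard $Y$ as a subspace of $P(Y,L)$.

\begin{proposition}\label{prop:model}
Assume \eqref{eq:range}.
\begin{enumerate}
\item The homeomorphism type of $P(Y,L)$ depends only on the diffeomorphism type of $(Y,L)$.
\item The subspace $Y$ is the set of points near which $P(Y,L)$ is not a topological manifold with boundary.
If $P(Y,L)$ and $P(Y',L')$ are homeomorphic, then so are $(Y,L)$ and $(Y',L')$.
\end{enumerate}
\end{proposition}

Our first main theorem describes generic Pareto sets.

\begin{theorem}\label{thm:structure}
Assume \eqref{eq:range}, and let $f\in\mathcal{C}(n,m)$ and $s\in M$.
For almost every $\pi\in\Lin_s$, there is an admissible pair $(Y,L)$ such that the Pareto set and the Pareto front of $f+\pi$ are homeomorphic to $P(Y,L)$.
The subspace $Y$ corresponds to the set of Pareto points at which $d(f+\pi)$ has rank $m-2$.
\end{theorem}

Admissibility is forced by transversality alone.
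One might expect convexity to impose further restrictions, because the collapsed arcs are straight chords of $\Delta$ on which the concave function $w\mapsto\min_x\sum_i w_if_i(x)$ is affine.
Our second main theorem shows that it imposes none on the pair.

\begin{theorem}\label{thm:realization}
Assume \eqref{eq:range}.
For every admissible pair $(Y,L)$, there is a non-empty open subset of $\mathcal{C}(n,m)$ all of whose elements have Pareto set and Pareto front homeomorphic to $P(Y,L)$.
\end{theorem}

Call a space a \emph{generic Pareto set} if it is homeomorphic to $X^*(f)$ for all $f$ in some non-empty open subset of $\mathcal{C}(n,m)$.
An open set containing $f$ contains $f+\pi$ for all small $\pi$.
Hence the two theorems give the following.

\begin{corollary}\label{cor:main}
Under \eqref{eq:range}, the generic Pareto sets are, up to homeomorphism, exactly the pinched disks $P(Y,L)$ of the admissible pairs.
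\end{corollary}

Section~\ref{sec:example} contains examples and remarks.
In Section~\ref{sec:pre1} we introduce regular mappings and show that they are generic, and in Section~\ref{sec:proof1} we prove Theorem~\ref{thm:structure}.
Section~\ref{sec:pre2} constructs embeddings adapted to a flag of coordinate subspaces.
They are the main tool in the proof of Theorem~\ref{thm:realization}, which is given in Section~\ref{sec:proof2}.
Proposition~\ref{prop:model} is proved in the appendix, Section~\ref{sec:appendix}.

\section{Examples of generic Pareto sets and remarks on Theorems~\ref{thm:structure} and \ref{thm:realization}}\label{sec:example}

We begin with a problem whose collapsed chords can be written down.

\begin{example}\label{ex:quadratic}
Write $x=(u',u'',\zeta)\in\R^p\times\R^d\times\R^p$.
For $(a',a'',t)\in\R^p\times\R^d\times\R=\R^k$ with $|t|<1$, the function
\[
\tfrac12\norm{x}^2-\ip{a'}{u'}-\ip{a''}{u''}-t\ip{u'}{\zeta}
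\]
is strongly convex, and its minimizer is
\[
\Bigl(\frac{a'}{1-t^2},\ a'',\ \frac{ta'}{1-t^2}\Bigr).
\]
Let $f_1,\dots,f_m$ be the functions attached to the vertices of a small $k$-simplex around $0\in\R^k$.
Then $X^*(f)$ is the image of this simplex under the displayed mapping.
It is obtained by collapsing each chord on which $a'=0$ and $a''$ is constant.
These chords are parallel and are parametrized by a $d$-disk.
\end{example}

For $d\leq3$, every homeomorphism of smooth $d$-manifolds is homotopic to a diffeomorphism.
Thus, in these dimensions, Corollary~\ref{cor:main} and Proposition~\ref{prop:model} give a bijection between the homeomorphism types of generic Pareto sets and the diffeomorphism types of admissible pairs.

\begin{example}\label{ex:low}
\begin{enumerate}
\item Let $n=2m-4$ and $m\geq5$.
Then $Y$ is a finite set.
For each integer $j\geq0$ there is exactly one generic Pareto set with $j$ non-manifold points, and there are no others.
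\item Let $n=2m-5$ and $m\geq7$.
The components of $(Y,L)$ are arcs, circles with $L$ trivial, and circles with $L$ non-trivial.
A generic Pareto set is determined by the numbers of components of the three kinds.
Since $p=m-3$, all triples occur when $m$ is odd.
When $m$ is even, exactly the triples with third entry $0$ occur.
\end{enumerate}
\end{example}

\begin{example}\label{ex:projective}
Let $H$ be the non-trivial line bundle over $\R P^d$, where $d\geq1$.
By \cite[Theorem 7.4]{Adams}, the order of $[H]-1$ in $KO(\R P^d)$ is $2^{\phi(d)}$, where $\phi(d)$ is the number of integers $j$ with $0<j\leq d$ and $j\equiv0,1,2,4\pmod 8$.
Since $[T\R P^d]+1=(d+1)[H]$ and $d+1+p=m-1$, the pair $(\R P^d,H)$ is admissible if and only if $2^{\phi(d)}$ divides $m-1$.

In particular, let $n=2m-6$ and $m\geq9$.
As $\R P^2$ is not stably parallelizable, it is the set of non-manifold points of a generic Pareto set if and only if $m\equiv1\pmod4$.
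In contrast, under \eqref{eq:range} every compact stably parallelizable $d$-manifold occurs.
\end{example}

\begin{remark}\label{rem:scope}
\begin{enumerate}
\item For $\pi$ as in Theorem~\ref{thm:structure}, the problem of minimizing $f+\pi$ is $C^\infty$ simplicial if and only if its Pareto set is a topological manifold with boundary.
Indeed, the latter property means that $Y=\emptyset$, which is the rank condition of \cite{HHIKT}.
\item Our homeomorphisms are not required to preserve the Pareto sets of subproblems.
Also, for $d\geq4$ we do not prove that homeomorphic pairs have homeomorphic pinched disks.
The list in Corollary~\ref{cor:main} is complete, but for $d\geq4$ non-diffeomorphic pairs may give the same entry.
\item Bundle conditions of the kind in Definition~\ref{def:model} are familiar from singularities of vector bundle morphisms \cite{Koschorke} and from skew-framed bordism \cite{AE}.
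The content of Theorem~\ref{thm:realization} is that the condition remains sufficient for Jacobian matrices of strongly convex mappings.
\end{enumerate}
\end{remark}

\begin{remark}\label{rem:ratio}
The coefficient $3/2$ in \eqref{eq:range} cannot be lowered.
Suppose that $m\leq n$ and $2n\leq3m-9$.
Then $m-3\geq2(p+1)$.
Write $x=(u,\zeta)\in\R^{m-3}\times\R^{p+1}$, and let $u',u''$ be two disjoint blocks of $p+1$ coordinates of $u$.
Define $f$ as in Example~\ref{ex:quadratic} from the functions
\[
\tfrac12\norm{x}^2-\ip{a}{u}-t_1\ip{u'}{\zeta}-t_2\ip{u''}{\zeta},\qquad (a,t_1,t_2)\in\R^k.
\]
Then $\rank df_0=m-3$, and $0$ minimizes a weighted sum with positive weights.
Up to signs, the mapping \eqref{eq:intrinsic} below is $x\mapsto(\zeta,u',u'')$, which is surjective.
By transversality, every $g$ near $f$ has a Pareto point $x$ whose weights form a two-dimensional plane section of $\Delta$ through $\Int\Delta$.
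By Lemma~\ref{lem:weights} below and the Vietoris--Begle theorem, $X^*(g)-\{x\}$ has the \v{C}ech cohomology of the complement of this section, that is, of $S^{m-4}$.

In a pinched disk, formed with any neat embedding, the complement of a point has the cohomology of $D^{m-1}$ minus a point or a neat arc.
Its reduced cohomology vanishes in degree $m-4$.
Hence $X^*(g)$ is not a pinched disk.
\end{remark}

\section{Preliminaries for the proof of Theorem~\ref{thm:structure}}\label{sec:pre1}

From now on we assume \eqref{eq:range}.
For $f\in\mathcal{C}(n,m)$ and $x\in\R^n$, put
\[
K_x=\Bigl\{w\in\R^m\Bigm|\sum_{i=1}^m w_i(df_i)_x=0\Bigr\}.
\]
For $w\in\Delta$, let $x^*(w)$ be the minimizer of $\sum_iw_if_i$.

\begin{lemma}[{\cite[Proposition 2.5]{HHIKT}, \cite[Proposition 1]{HI}}]\label{lem:weights}
The mapping $x^*:\Delta\to X^*(f)$ is a continuous surjection, and its fiber over $x$ is $K_x\cap\Delta$.
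Moreover, $f$ maps $X^*(f)$ homeomorphically onto the Pareto front.
\end{lemma}

Let $S_j\subset\Lin$ be the manifold of mappings of rank $m-j$.
Its codimension is $j(n-m+j)$.
Let $H(f_i)_x$ denote the Hessian of $f_i$ at $x$.
If $df_x\in S_j$, then $df:\R^n\to\Lin$ is transverse to $S_j$ at $x$ if and only if
\begin{align}\label{eq:intrinsic}
\R^n\to(K_x\otimes\Ker df_x)^*,\qquad
X\mapsto\Bigl(w\otimes\zeta\mapsto\sum_{i=1}^m w_iH(f_i)_x(X,\zeta)\Bigr)
\end{align}
is surjective.
In that case the target of \eqref{eq:intrinsic} is the normal space of $(df)^{-1}(S_j)$ at $x$ (see \cite{GG}).

Consider the following condition on $f$.
\begin{itemize}
\item[(R1)] At every point of $X^*(f)$, the rank of $df$ is at least $m-2$ and $df$ is transverse to $S_2$.
\end{itemize}
Suppose that (R1) holds.
Then the same two properties hold on a bounded open neighborhood $O$ of $X^*(f)$.
Thus $Z=O\cap(df)^{-1}(S_2)$ is a $d$-manifold, closed in $O$, and $K$ is a plane bundle over $Z$.

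Let $A$ be the affine hull of $\Delta$.
For $w\in A$ near $\Delta$, the Hessian of $\sum_iw_if_i$ is positive definite on a closed ball containing $O$.
By the implicit function theorem, $x^*$ therefore extends smoothly to an open convex neighborhood $U$ of $\Delta$ in $A$, in such a way that $x^*(w)$ is the unique critical point of $\sum_iw_if_i$ in $O$.
Put
\[
R=(x^*)^{-1}(Z),\qquad q=x^*|_R:R\to Z.
\]
The projection of the manifold $\{(y,w)\mid y\in Z,\ w\in K_y\cap U\}$ to $U$ has image $R$ and has the smooth left inverse $w\mapsto(x^*(w),w)$.
Hence $R$ is a $(d+1)$-dimensional submanifold, closed in $U$, and $q$ is a submersion whose non-empty fibers are open line segments.
Put
\[
N=R\cap\Delta,\qquad Y(f)=q(N)=Z\cap X^*(f),\qquad N_y=K_y\cap\Delta .
\]
Near $Y(f)$, the directions $L_y=\{w\in K_y\mid\sum_iw_i=0\}$ of the segments form a line bundle $L(f)$.
By Lemma~\ref{lem:weights}, $X^*(f)$ is the adjunction space
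\begin{align}\label{eq:adjunction}
X^*(f)\cong\Delta\cup_{q|_N}Y(f).
\end{align}

A vector $\dot w$ tangent to $A$ at $w\in\Delta$ is called \emph{inward} if $\dot w_i>0$ for every $i$ with $w_i=0$.

\begin{definition}
A mapping $f\in\mathcal{C}(n,m)$ is \emph{regular} if it satisfies (R1) and the following condition.
\begin{itemize}
\item[(R2)] For every $y\in Y(f)$ there is $\eta\in T_yZ$ such that, at every $w\in N_y$, some inward vector $\dot w\in T_wR$ satisfies $dq(\dot w)=\eta$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:generic}
Let $f\in\mathcal{C}(n,m)$ and $s\in M$.
Then $f+\pi$ is regular for almost every $\pi\in\Lin_s$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
As in the proof of \cite[Proposition 2]{HI}, the mapping $(x,\pi)\mapsto df_x+\pi$ is a submersion $\R^n\times\Lin_s\to\Lin$, because $H(f_s)_x$ is invertible.
Hence, for almost every $\pi$, the mapping $d(f+\pi)$ is transverse to any given finite family of submanifolds.

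For $I\subset M$, let $\R^I\subset\R^m$ be the coordinate subspace.
The planes $K\subset\R^m$ with a given value of $\dim(K\cap\R^I)$ form a submanifold of the Grassmannian.
Its normal space at $K$ is the quotient
\[
\Hom\bigl(K\cap\R^I,\ \R^m/(K+\R^I)\bigr)
\]
of the tangent space $\Hom(K,\R^m/K)$.
The left kernel defines a submersion of $S_2$ onto the Grassmannian.
We take as our family the preimages of all these submanifolds, together with all $S_j$.
Let $g=f+\pi$ be such that $dg$ is transverse to this family.

For $j\geq3$, the codimension of $S_j$ is at least $3(p+1)>d+2p=n$.
So $g$ satisfies (R1).
Let $y\in Y(g)$.
Choose $w^\circ$ in the relative interior of $N_y$, and let $I$ be its support.
Then $N_y\subset\R^I$.
By transversality, there is $\eta\in T_yZ$ along which the derivative of $K$ has normal component
\[
w\mapsto\Bigl(\sum_iw_i\Bigr)(1,\dots,1)\quad\bmod K_y+\R^I .
\]
Let $w\in N_y$.
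Over a curve $y(\tau)$ in $Z$ with initial velocity $\eta$, we can then choose $w(\tau)\in K_{y(\tau)}$ with $w(0)=w$ and $\dot w_i(0)=1$ for all $i\notin I$.
Dividing $w(\tau)$ by the sum of its coordinates preserves these properties and gives a curve in $R$.
Add to its initial velocity a large multiple of $w^\circ-w\in\Ker dq\cap\R^I$.
The result is an inward lift of $\eta$, which proves (R2).
\end{proof}

\begin{lemma}\label{lem:field}
Let $f$ be regular.
There are a smooth vector field $\xi$ near $\Delta$ in $A$ and a smooth vector field $\bar\xi$ near $Y(f)$ in $Z$ such that $\xi$ is inward on $\Delta$, is tangent to $R$, and satisfies $dq(\xi)=\bar\xi\circ q$ on $R$ near $N$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
The inward vectors at a point form a convex set.
A continuous field which is inward at $w$ is also inward at nearby points of $\Delta$.

Fix $y\in Y(f)$, and extend the vector $\eta$ of (R2) to a field on $Z$.
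Since $q$ is a submersion, this field has, near each point of $N_y$, a lift to $R$ which is inward along $N$.
A partition of unity on $R$ gives such a lift near $N_y$.
By compactness, it is defined near $N\cap q^{-1}(O_y)$ for some neighborhood $O_y$ of $y$.
Combine finitely many of these lifts by a partition of unity on $Z$, composed with $q$.
This gives $\bar\xi$ and $\xi|_R$.
Finally, extend $\xi|_R$ locally to $A$, use constant inward fields on small open sets disjoint from $R$, and combine these by a partition of unity on $A$.
\end{proof}

The next two lemmas will allow us to remove the corners of $\Delta$ without changing the space \eqref{eq:adjunction}.

\begin{lemma}\label{lem:collar}
Let $C$ be a compact subset of a manifold, and let $u:C\to[0,\infty)$ be continuous.
Suppose that $C^+=\{u>0\}$ is open in the manifold and that $u$ is smooth on $C^+$.
Let $\xi$ be a smooth vector field near $C$ whose flow carries $C$ into $C^+$ at all positive times.
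Suppose that $\xi(\log u)\geq1$ on $\{0<u\leq\delta_0\}$, and put $C_\delta=\{u\geq\delta\}$.

Then there is a continuous family of homeomorphisms $G_\delta:C_{\delta_0}\to C_\delta$, $0\leq\delta\leq\delta_0$, which move points along orbits of $\xi$ and satisfy $G_{\delta_0}=\mathrm{id}$.
For $\delta>0$, they form a smooth family of diffeomorphisms.
If $C$ is a smooth manifold with boundary $\{u=0\}$ and $\xi$ is transverse to this boundary, then $G_0$ is also a diffeomorphism.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:collar}]
The set $\Sigma=\{u=\delta_0\}$ is a compact hypersurface transverse to $\xi$, and every point of $\{u\leq\delta_0\}$ flows to a unique point of $\Sigma$.
For $\sigma\in\Sigma$, let $\sigma\cdot\tau$ be the point reached by flowing backward for time $\tau$.
This orbit reaches $\{u=0\}$ at a finite time $\tau_0(\sigma)$, since otherwise its limit set would be a non-empty invariant subset of $\{u=0\}$.
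After this time the orbit lies outside $C$.
As $C^+$ is open and $C$ is closed, $\tau_0$ is continuous.

The function $u$ decreases strictly along the backward orbit.
So the time $\tau_\delta(\sigma)$ at which $u=\delta$ is continuous in $(\delta,\sigma)$, and it is smooth for $\delta>0$.
Under the last hypothesis of the lemma, $\tau_0$ is smooth too.
Choose $b>0$ such that the points $\sigma\cdot\tau$ with $-b\leq\tau\leq0$ form a collar in $C_{\delta_0}$.
Choose a smooth non-decreasing function $\theta$ on $[-b,0]$ with $\theta=0$ near $-b$ and $\theta(0)=1$.
Set $G_\delta(\sigma\cdot\tau)=\sigma\cdot(\tau+\theta(\tau)\tau_\delta(\sigma))$ on the collar and $G_\delta=\mathrm{id}$ elsewhere.
\end{proof}

The following is a form of the pseudo-isotopy argument of decomposition theory (cf.\ \cite{Daverman}).

\begin{lemma}\label{lem:pseudo}
Let $N'$ be a compact neat submanifold of a smooth disk $D$, and let $q_0,q_1:N'\to Y$ be continuous surjections onto a compact metric space.
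Let $h_\delta$, $0<\delta\leq\delta_0$, be a smooth family of diffeomorphisms of $N'$ with $h_{\delta_0}=\mathrm{id}$.
If $q_1\circ h_\delta\to q_0$ uniformly as $\delta\to0$, then there is a homeomorphism $D\cup_{q_0}Y\to D\cup_{q_1}Y$ which is the identity on $Y$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pseudo}]
Identify a closed tubular neighborhood of $N'$ with the normal disk bundle of radius $\delta_0$.
By parallel transport, lift $h_\delta$ to a family $\tilde h_\delta$ of fiberwise isometries of the normal bundle with $\tilde h_{\delta_0}=\mathrm{id}$.
The formula $v\mapsto\tilde h_{\norm v}(v)$, extended by the identity, defines a homeomorphism of $D-N'$.
Together with the identity of $Y$, it gives a bijection $D\cup_{q_0}Y\to D\cup_{q_1}Y$.

Let $v_j\in D-N'$ tend to $b\in N'$, and let $b_j$ be the base point of $v_j$.
The image of $v_j$ has norm $\norm{v_j}\to0$, and its base point satisfies $q_1(h_{\norm{v_j}}(b_j))\to q_0(b)$.
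Hence the images tend to $q_0(b)$ in $D\cup_{q_1}Y$.
Thus the bijection is continuous.
Both spaces are compact and Hausdorff, so it is a homeomorphism.
\end{proof}

\section{Proof of Theorem~\ref{thm:structure}}\label{sec:proof1}

Let $f$ be regular.
Put
\[
\Pi(w)=w_1\cdots w_m,\qquad \mu(y)=\max_{w\in N_y}\Pi(w),\qquad Y_\delta=\{y\in Y(f)\mid\mu(y)\geq\delta\}.
\]
Theorem~\ref{thm:structure} follows from Lemma~\ref{lem:weights}, Proposition~\ref{prop:generic} and the first part of the next proposition.
The second part will be used for Theorem~\ref{thm:realization}.

\begin{proposition}\label{prop:regular}
Let $f\in\mathcal{C}(n,m)$ be regular.
\begin{enumerate}
\item For small $\delta>0$, $(Y_\delta,L(f))$ is an admissible pair whose diffeomorphism type does not depend on $\delta$.
We call it the pair of $f$.
There is a homeomorphism $P(Y_\delta,L(f))\to X^*(f)$ which carries $Y_\delta$ onto $Y(f)$.
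\item Every $g\in\mathcal{C}(n,m)$ near $f$ is regular, and its pair is diffeomorphic to that of $f$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:regular} $(1)$]
Write $L=L(f)$.
The set $Y^+=\{\mu>0\}$ consists of the points $y\in Z$ for which $K_y$ meets $\Int\Delta$, so it is open in $Z$.
On the open chord $K_y\cap\Int\Delta$, the function $-\log\Pi$ is proper and has positive second derivative.
Its minimizer $w(y)$ is therefore smooth in $y$, and $\mu$ is smooth on $Y^+$.
Being non-negative and upper semicontinuous, $\mu$ is also continuous at its zeros.
By Taylor's formula,
\[
w\mapsto\sqrt{\log\mu(y)-\log\Pi(w)}\;\frac{w-w(y)}{\norm{w-w(y)}},\qquad y=q(w),
\]
extends to a fiber-preserving diffeomorphism $R\cap\Int\Delta\to L|_{Y^+}$.
Put $\Delta_\delta=\{w\in\Delta\mid\Pi(w)\geq\delta\}$ and $N^\delta=R\cap\Delta_\delta$.
For $\delta>0$, this diffeomorphism gives
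\begin{align}\label{eq:ribbon}
N^\delta\cong\{(y,t)\mid y\in Y_\delta,\ t\in L_y,\ \norm t^2\leq\log(\mu(y)/\delta)\}.
\end{align}

Take $\xi$ and $\bar\xi$ from Lemma~\ref{lem:field}.
At positive times, the flow of $\xi$ carries $\Delta$ into $\Int\Delta$ and preserves $R$.
Hence the flow of $\bar\xi$ carries $Y(f)$ into $Y^+$.
By compactness there are $b,B>0$ such that, on $\Delta$,
\begin{align}\label{eq:inward}
\norm\xi\leq B,\qquad \xi_i(w)\geq b\ \text{ whenever } w_i\leq b.
\end{align}
So $\xi(\log\Pi)=\sum_i\xi_i/w_i\geq1$ on $\{0<\Pi\leq\delta_0\}$, for some $\delta_0\in(0,m^{-m})$ depending only on $b$, $B$ and $m$.
At $w(y)$ the derivative of $\Pi$ along the chord vanishes, and hence $\bar\xi(\log\mu)(y)=\xi(\log\Pi)(w(y))$.
Thus Lemma~\ref{lem:collar} applies to both $(\Delta,\Pi,\xi)$ and $(Y(f),\mu,\bar\xi)$.
It gives families
\[
G_\delta:\Delta_{\delta_0}\to\Delta_\delta,\qquad \bar G_\delta:Y_{\delta_0}\to Y_\delta\qquad(0\leq\delta\leq\delta_0).
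\]
Since $G_\delta$ moves points along orbits, $G_\delta(N^{\delta_0})=N^\delta$.
For $0<\delta\leq\delta_0$, the number $\delta$ is a regular value of $\mu$, and the pairs $(Y_\delta,L)$ are all diffeomorphic.

We next check admissibility.
In $KO(Y_\delta)$ we have $[K]=1+[L]$.
Since the cokernel of $df$ is dual to $K$, we also have $[\Ker df]=[K]+n-m=[L]+p-1$.
By \eqref{eq:intrinsic} and $[L]^2=1$, the normal bundle of $Z$ has class
\[
(1+[L])([L]+p-1)=p+p[L].
\]
Therefore $[TY_\delta]+p[L]=n-p$, and the pair is admissible.

It remains to construct the homeomorphism.
The set $D=\Delta_{\delta_0}$ is a convex body with smooth boundary, so it is a smooth $k$-disk.
The submanifold $N'=N^{\delta_0}$ is neat, since $\xi$ is tangent to $R$ and transverse to $\partial D$.
Define $q_0,q_1:N'\to Y(f)$ by
\[
q_0=\bar G_0\circ q,\qquad q_1=q\circ G_0 .
\]
By \eqref{eq:ribbon}, $D\cup_{q_0}Y(f)\cong P(Y_{\delta_0},L)$.
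By \eqref{eq:adjunction}, $D\cup_{q_1}Y(f)\cong X^*(f)$.

For $\delta>0$, lift $\bar G_\delta$ to a smooth family of fiberwise isometries of $L$, equal to the identity at $\delta_0$.
Multiply the lift at $y$ by
\[
\biggl(\frac{\log(\mu(\bar G_\delta(y))/\delta)}{\log(\mu(y)/\delta_0)}\biggr)^{1/2}.
\]
This factor is smooth and positive, because its numerator and denominator vanish only on $\partial Y_{\delta_0}$, both to first order.
By \eqref{eq:ribbon}, we obtain diffeomorphisms $\Psi_\delta:N'\to N^\delta$ with $q\circ\Psi_\delta=\bar G_\delta\circ q$ and $\Psi_{\delta_0}=\mathrm{id}$.

Put $h_\delta=G_\delta^{-1}\circ\Psi_\delta$.
As $\delta\to0$, the uniform distance from $G_0\circ G_\delta^{-1}$ to the inclusion tends to $0$.
Hence so does the uniform distance from $q_1\circ h_\delta$ to $q\circ\Psi_\delta=\bar G_\delta\circ q$.
It follows that $q_1\circ h_\delta\to q_0$ uniformly, and Lemma~\ref{lem:pseudo} gives the required homeomorphism.
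\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular} $(2)$]
If $g$ is near $f$, then its mapping $x^*$ is $C^\infty$ close to that of $f$ near $\Delta$.
Hence $X^*(g)$ lies in a small neighborhood of $X^*(f)$, and $g$ satisfies (R1).
By transversality, the manifold $Z$ and the bundle $K$ of $g$ are $C^\infty$ close to those of $f$ near $Y(f)$.
So there is a fiber-preserving diffeomorphism, $C^\infty$ close to the inclusion, from a neighborhood of $N$ in $R$ onto a neighborhood of the set $N$ of $g$ in the manifold $R$ of $g$.

This diffeomorphism carries $\xi|_R$ to a field which again projects to a field on $Z$ and which satisfies \eqref{eq:inward} along $N$, with constants $b/2$ and $2B$.
Thus $g$ satisfies (R2).
Moreover, one number $\delta_0$, chosen for these constants, works in Lemma~\ref{lem:collar} for both $Y(f)$ and $Y(g)$.
Both pairs can therefore be computed at the level $\delta_0$.
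This is a regular value of the function $\mu$ of $f$, and the function $\mu$ of $g$ is $C^1$ close to it near $Y_{\delta_0}$ and is less than $\delta_0$ elsewhere.
Hence the two pairs are diffeomorphic.
\end{proof}

\section{Preliminaries for the proof of Theorem~\ref{thm:realization}}\label{sec:pre2}

Let $e_1,\dots,e_k$ be the standard basis of $\R^k$, and let $V_j$ be the span of $e_1,\dots,e_j$.
Our objectives will be modifications of a quadratic function $\sum_j\ep_jx_j^2$ with $\ep_1\ll\ep_2\ll\cdots$.
A modification of size $\ep_j$ preserves convexity if it is affine along $V_j$, however it depends on the other variables.
This lets us create chords over a part of a manifold whose line bundle lies in $V_j$, provided that this part embeds in $\R^k/V_j$.

A single value of $j$ does not cover the range \eqref{eq:range}.
However, a line bundle needs the direction $e_j$ only near a subset of codimension $j-1$.
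The next proposition uses this to let $j$ vary from point to point.

\begin{proposition}\label{prop:flag}
Let $W$ be a closed smooth $(d+1)$-manifold with a line bundle $L$ such that $TW\oplus L^{\oplus p}$ is stably trivial.
Let $\gamma:W\to\R$ be smooth.
Then there are an embedding $c=(c_1,\dots,c_k):W\to\R^k$ with $c_k$ arbitrarily $C^1$ close to $\gamma$, subbundles $\ell\subset E\subset W\times\R^k$, and a smooth function $Q:E\to[0,\infty)$ with the following properties.
\begin{enumerate}
\item For every $y\in W$, we have $\R^k=dc(T_yW)\oplus E_y$, $e_k\in E_y$ and $e_k\perp\ell_y$.
The bundle $\ell$ is isomorphic to $L$, and $\Hom(E/\ell,\ell)$ is trivial of rank $p-1$.
\item Every point of $W$ has a neighborhood and an index $j<k$ such that, for all $y$ in this neighborhood,
\[
\ell_y\subset V_j\subset E_y,\qquad Q(y,v+v')=Q(y,v)\quad(v\in E_y,\ v'\in V_j).
\]
\item The function $Q$ vanishes on $\ell$.
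The mapping $E\to\R^k$, $(y,v)\mapsto c(y)+v$, is injective on $Q^{-1}(0)$ and is a local diffeomorphism at every point of $Q^{-1}(0)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:flag}]
Let $j$ range over $1,\dots,d+2$.
Note that $d+2<k$.
By transversality, choose sections $u_1,\dots,u_{d+2}$ of $L$ such that each $W_j=\{u_1=\dots=u_j=0\}$ is a submanifold of codimension $j$.
Then $W_{d+2}=\emptyset$.
Put $W_0=W$.

For a smooth mapping $c:W\to\R^k$, let $B_j$ be the set of points $y\in W$ such that
\begin{itemize}
\item[(a)] $c(y')-c(y)\notin V_j$ for every $y'\neq y$, and
\item[(b)] $dc_y(X)\notin V_j+\R e_k$ for every non-zero $X\in T_yW$.
\end{itemize}
By (b), the composite $W\to\R^k/V_j$ is injective near each point of $B_j$.
Together with the compactness of $W$, this shows that $B_j$ is open.

We choose $c$ so that $W_{j-1}\subset B_j$ for all $j$.
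Embed $W$ in a Euclidean space, and let $c$ be the sum of $\gamma e_k$ and a small linear mapping.
The pairs $(y,y')$ with $y\in W_{j-1}$ and $y'\neq y$ form a manifold of dimension $2d+3-j$.
For each of them, the failure of (a) imposes $k-j$ independent conditions on the linear mapping.
The unit tangent vectors of $W$ at points of $W_{j-1}$ form a manifold of dimension $2d+2-j$.
For each of them, the failure of (b) imposes $k-j-1$ independent conditions.
Since $k\geq2d+4$, almost every linear mapping has the required property.
In particular $B_1=W$, so $c$ is an embedding.

Choose smooth functions $\kappa_j$ with $\supp\kappa_j\subset B_j$ and $\kappa_j=1$ on $W_{j-1}$.
The sections $\kappa_ju_j$ have no common zero: if $j$ is the first index with $u_j(y)\neq0$, then $\kappa_j(y)=1$.
Hence they define an embedding of $L^*\cong L$ in $W\times V_{d+2}$.
Let $\ell$ be its image.
The open sets
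\[
O_j=B_j-\bigcup_{i>j}\supp\kappa_i
\]
cover $W$, as one sees by taking the last $j$ with $y\in\supp\kappa_j$.
On $O_j$ we have $\ell_y\subset V_j$.
Let $(\vartheta_j)$ be a partition of unity with $A_j=\supp\vartheta_j\subset O_j$.

For $y\in W$, let $j$ be the last index with $y\in A_j$.
Take a neighborhood of $y$ in $B_j$ whose closure misses $A_i$ for all $i>j$.
By (b), on this neighborhood $dc$ has a smooth left inverse which vanishes on $V_j+\R e_k$.
Combine finitely many of these left inverses by a partition of unity, and let $E$ be the kernel of the resulting left inverse.
Then $E$ is complementary to $dc(TW)$, and
\begin{align}\label{eq:flag}
\ell_y\subset V_j\subset V_j+\R e_k\subset E_y\quad\text{for all $y$ near $A_j$.}
\end{align}
In $KO(W)$ we have $[E]=k-[TW]=p[L]$, so $\Hom(E/\ell,\ell)$ has class $p-1$.
It is a stably trivial bundle of rank $p-1>\dim W$, and hence it is trivial.
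This proves (1).

Put
\[
Q(y,v)=\sum_j\vartheta_j(y)\operatorname{dist}(v,V_j)^2 .
\]
By \eqref{eq:flag}, $Q$ vanishes on $\ell$, and (2) holds near $y$ with the first index $j$ for which $y\in A_j$.

If $Q(y,v)=0$, then $y\in A_j$ and $v\in V_j$ for some $j$.
By \eqref{eq:flag}, $v\in E_{y'}$ for all $y'$ near $y$.
So the image of the differential of $(y,v)\mapsto c(y)+v$ contains both $dc(T_yW)$ and $E_y$, and this differential is invertible.
Finally, suppose that $c(y)+v=c(y')+v'$, where also $y'\in A_{j'}$ and $v'\in V_{j'}$.
We may assume $j'\leq j$.
Then $c(y')-c(y)\in V_j$, and (a) gives $y'=y$ and $v'=v$.
This proves (3).
\end{proof}

\section{Proof of Theorem~\ref{thm:realization}}\label{sec:proof2}

By Lemma~\ref{lem:weights} and Propositions~\ref{prop:model} and \ref{prop:regular}, it suffices to construct one regular mapping whose pair is diffeomorphic to $(Y,L)$.
If $Y=\emptyset$, take the squared distances to $m$ affinely independent points.
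From now on $Y\neq\emptyset$.

\subsection{A mapping with prescribed critical points}
Let
\[
\widehat Y=\{(y,t)\in Y\times\R\mid t^2=\rho(y)\}
\]
be the double of $Y$.
It is a closed manifold, and its half $\{t\geq0\}$ is diffeomorphic to $Y$.
Put $W=\widehat Y\times S^1$, and pull $L$ back to $W$.
Stably, $TW$ is the pull-back of $TY$, so $TW\oplus L^{\oplus p}$ is stably trivial.

Let $\varphi:W\to\R$ be the sine of the angle in $S^1$.
Then $0$ is a regular value of $\varphi$, and $Z_0=\varphi^{-1}(0)$ consists of two copies of $\widehat Y$.
Choose $\gamma:W\to\R$ equal to $t$ on the first copy and to $-1$ on the second, and apply Proposition~\ref{prop:flag}.
If $c_k$ is close enough to $\gamma$, then $0$ is a regular value of $c_k|_{Z_0}$, and
\[
Y'=\{y\in Z_0\mid c_k(y)\geq0\}
\]
gives a pair $(Y',\ell)$ diffeomorphic to $(Y,L)$.

Let $P_y$ be the orthogonal projection onto $\ell_y$.
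A trivialization of $\Hom(E/\ell,\ell)$ gives bilinear mappings
\[
\beta_y:\R^{p-1}\times E_y\to\ell_y,
\]
smooth in $y$, such that $\beta_y(\cdot,v)=0$ if and only if $v\in\ell_y$.

Choose $r>\max\norm c$.
By Proposition~\ref{prop:flag} (3), the mapping $(y,v)\mapsto c(y)+v$ is an open embedding on a neighborhood $\mathcal U\subset E$ of the compact set $Q^{-1}(0)\cap\{\norm{c(y)+v}\leq3r\}$.
Let $\chi=\chi_0\circ Q$, where $\chi_0$ is smooth, equals $1$ near $0$, and has such small support that
\[
\supp\chi\cap\{\norm{c(y)+v}\leq3r\}\subset\mathcal U .
\]

Write points of $\R^n$ as $(x,z)\in\R^k\times\R^{p-1}$.
For $\norm x<3r$, define
\[
h(x,z)=\chi(y,v)\bigl((\varphi(y)-1)P_yv+\beta_y(z,v)\bigr)\in\ell_y
\]
if $x=c(y)+v$ with $(y,v)\in\mathcal U$, and $h(x,z)=0$ otherwise.
This is a smooth mapping.
Put
\[
\Phi(x,z)=x+h(x,z)\in\R^k .
\]

\begin{lemma}\label{lem:critical}
The critical set of $\Phi$ is the union of the sets
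\[
\Lambda_y=\{(x,z)\mid x\in c(y)+\ell_y,\ \norm x<3r\},\qquad y\in Z_0 .
\]
On $\Lambda_y$ we have $\Phi=c(y)$, $\Ker d\Phi=\ell_y\times\R^{p-1}$ and $\R^k=\operatorname{Im}d\Phi\oplus\ell_y$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:critical}]
Outside the support of $h$, the mapping $\Phi$ is a projection.
So let $x=c(y)+v$ with $(y,v)\in\mathcal U$, and take $j$ as in Proposition~\ref{prop:flag} (2).
Near our point, $h$ takes values in $V_j$, and hence $\operatorname{Im}dh\subset V_j\subset E_y$.
Moreover, $dh(E_y\times\R^{p-1})\subset\ell_y$, since $y$ is constant in these directions.
These two inclusions give
\[
(d\Phi)^{-1}(\ell_y)=\ell_y\times\R^{p-1}.
\]
As $n-p=k-1$, the composite of $d\Phi$ with $\R^k\to\R^k/\ell_y$ is surjective.
Therefore the point is critical if and only if $d\Phi$ vanishes on $\ell_y\times\R^{p-1}$.
Since $\chi$ is constant along $\ell_y$, we have
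\begin{align}\label{eq:dPhi}
d\Phi(t,z')=\bigl(1+\chi\cdot(\varphi(y)-1)\bigr)t+\chi\,\beta_y(z',v)\qquad(t\in\ell_y,\ z'\in\R^{p-1}).
\end{align}
If this vanishes identically, then $\chi\neq0$, so $v\in\ell_y$.
Then $\chi=1$, and hence $\varphi(y)=0$.
The converse is clear from \eqref{eq:dPhi}.
The assertions on the kernel and the image follow, and on $\Lambda_y$ we have $h=-v$.
\end{proof}

\subsection{Construction of the objectives}
Let $1=\ep_1\leq\ep_2\leq\dots\leq\ep_{k+1}$ be numbers to be chosen, and write $\ep c=(\ep_1c_1,\dots,\ep_kc_k)$.
Consider the $k$-simplex
\[
T=\Bigl\{a\in\R^k\Bigm| a_i\geq-r\ep_i\ (i<k),\quad a_k\geq0,\quad \sum_{i=1}^k a_i/\ep_i\leq kr\Bigr\}.
\]
On $T$ we have $|a_i|\leq2kr\ep_i$.
Each point $\ep c(y)$ satisfies all the defining inequalities of $T$ strictly, except possibly $a_k\geq0$.

For $a\in\R^k$, put
\[
F_a(x,z)=\frac12\sum_{i=1}^k\ep_ix_i^2+\frac{\ep_{k+1}}2\norm z^2-\ip ax-g_a(x,z),
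\]
where $g_a(x,z)=\ip{a-\ep c(y)}{h(x,z)}$ for $x=c(y)+v$ with $(y,v)\in\mathcal U$, and $g_a=0$ otherwise.
Then
\begin{align}\label{eq:affine}
F_a=F_0-\ip a\Phi,\qquad (dF_{\ep c(y)})_{(c(y),0)}=0\quad(y\in W).
\end{align}
The second identity holds because both factors of $g_{\ep c(y)}$ vanish at $(c(y),0)$.

\begin{lemma}\label{lem:convex}
The numbers $\ep_i$ can be chosen so that $H(F_a)_{(x,0)}$ is positive definite whenever $a\in T$ and $\norm x\leq2r$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Cover the ball $\{\norm x\leq2r\}$ by finitely many small relatively compact open sets, over each of which either $h=0$ or Proposition~\ref{prop:flag} (2) holds with one index $j$.
In the second case,
\[
g_a=\sum_{i\leq j}\ep_i\bigl(a_i/\ep_i-c_i(y)\bigr)h_i .
\]
So at $z=0$ the second derivatives of $g_a$ are bounded by a constant times $\ep_j$.
Along $V_j$, both $y$ and $\chi$ are constant, so $g_a(\cdot,0)$ is affine.
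For $X\in\R^n$, let $X'$ be the component of $X$ orthogonal to $V_j\times\{0\}$.
It follows that
\[
|H(g_a)_{(x,0)}(X,X)|\leq C\ep_j\norm X\norm{X'},
\]
where $C\geq1$ does not depend on $a\in T$, on $x$ or on the numbers $\ep_i$.
The Hessian $H_0$ of the quadratic part of $F_a$ satisfies
\[
H_0(X,X)\geq\max\bigl\{\norm X^2,\ \ep_{j+1}\norm{X'}^2\bigr\}\geq\sqrt{\ep_{j+1}}\norm X\norm{X'}.
\]
With $\ep_{j+1}=4C^2\ep_j^2$ for $1\leq j\leq k$, we obtain $H(F_a)_{(x,0)}\geq H_0/2$.
\end{proof}

Fix these numbers.
Put $\theta(x,z)=\norm x^2/r^2+\norm z^2/\sigma^2$, where $\sigma>0$ is so small that $H(F_a)$ is positive definite on $\{\theta\leq2\}$ for all $a\in T$.
Multiply $g_a$ by a fixed smooth function which equals $1$ on $\{\theta\leq3\}$ and $0$ on $\{\theta\geq4\}$.
Then $F_a$ is defined on $\R^n$.
Let $\psi:\R\to\R$ be smooth and convex, with $\psi=0$ on $(-\infty,1]$ and $\psi'>0$ on $(1,\infty)$.
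For a large constant $C'$, put
\[
\widetilde F_a=F_a+C'\,\psi\circ\theta .
\]
The Hessian of $\psi\circ\theta$ is positive semidefinite everywhere and positive definite on the compact set $\{2\leq\theta\leq4\}$.
Outside $\{\theta\leq4\}$ we have $H(F_a)=H_0$.
So for large $C'$, every $\widetilde F_a$ with $a\in T$ is strongly convex on $\R^n$.
Increasing $C'$, we may assume that its values on $\{\theta=2\}$ exceed its value at the origin.
Then its minimizer lies in $\{\theta<2\}$.

Let $f_1,\dots,f_m$ be the functions $\widetilde F_a$ attached to the vertices of $T$.
Then $f\in\mathcal{C}(n,m)$.
We identify $A$ with $\R^k$ by barycentric coordinates, so that $\Delta=T$ and the weighted sums of the $f_i$ are the functions $\widetilde F_a$.
We have $X^*(f)\subset\{\theta<2\}$.
On this set, \eqref{eq:affine} holds with $\widetilde F$ in place of $F$, because $\theta(c(y),0)<1$.

\subsection{Regularity and the pair of $f$}
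The differentials $df_i$ span the same space as $d\widetilde F_0$ and the components of $d\Phi$.
At a point of $\{\theta<2\}$ where some $d\widetilde F_a$ vanishes, we therefore have $\Ker df=\Ker d\Phi$.
By Lemma~\ref{lem:critical}, the rank of $df$ at a Pareto point is at least $k-1=m-2$, with equality only on the sets $\Lambda_y$, $y\in Z_0$.

On the convex set $\Lambda_y\cap\{\theta<2\}$, the mapping $\Phi$ is constant.
So the restrictions of all the functions $\widetilde F_a$, $a\in\R^k$, to this set differ by constants.
They are strictly convex, and by \eqref{eq:affine} their unique critical point is $(c(y),0)$.
Thus every Pareto point of rank $m-2$ has the form $(c(y),0)$ with $y\in Z_0$.
Conversely, $df$ has rank $m-2$ at every point of this form.

Fix $y\in Z_0$, and let $\lambda\neq0$ be orthogonal to the image of $d\Phi$ at $(c(y),0)$.
By \eqref{eq:affine}, the weights in $A$ for which this point is critical form the line
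\begin{align}\label{eq:line}
\ep c(y)+\R\lambda .
\end{align}
By Lemma~\ref{lem:critical}, $\lambda$ is not orthogonal to $\ell_y$.
Hence the directions of the lines \eqref{eq:line} form a bundle isomorphic to $\ell$.
Since $e_k\in E_y$ and $P_ye_k=0$, we have $d\Phi(e_k,0)=e_k$ at $(c(y),0)$, so $\lambda_k=0$.
Thus $a_k=\ep_kc_k(y)$ along the whole line \eqref{eq:line}, and the line meets $T$ if and only if $c_k(y)\geq0$.
We have shown that
\begin{align}\label{eq:pair}
Y(f)=c(Y')\times\{0\},\qquad L(f)\cong\ell .
\end{align}

We verify the transversality in (R1) at $(c(y),0)$, where $y\in Y'$.
The plane $K$ is spanned by two vectors, whose weighted sums are $\widetilde F_a$ with $a=\ep c(y)\in T$, and $\ip\lambda\Phi$.
The Hessian of $\widetilde F_a$ is non-degenerate on $\Ker df=\ell_y\times\R^{p-1}$.
To compute the other Hessian, note that $\chi=1$ near our point, and differentiate \eqref{eq:dPhi} in the direction
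\[
X=(dc(\eta)+v',z''),\qquad \eta\in T_yW,\quad v'\in E_y,\quad z''\in\R^{p-1}.
\]
Since $d\ip\lambda\Phi$, $\varphi$ and $v$ vanish at the point, we obtain
\[
H(\ip\lambda\Phi)\bigl(X,(t,z')\bigr)=d\varphi(\eta)\ip\lambda t+\ip\lambda{\beta_y(z',v')}.
\]
As $X$ varies, this gives every linear form on $\Ker df$, and it gives the zero form when $X\in\Ker df$.
We may therefore prescribe this component of \eqref{eq:intrinsic} first, and then adjust the other component by adding an element of $\Ker df$ to $X$.
Hence \eqref{eq:intrinsic} is surjective and (R1) holds.
In particular, the $d$-manifolds $Z$ and $c(Z_0)\times\{0\}$ agree near $Y(f)$.

For (R2), let $y\in Y'$.
Take $\eta=0$ if $c_k(y)>0$, and take $\eta\in T_yZ_0$ with $dc_k(\eta)>0$ if $c_k(y)=0$.
In the second case, every lift of $\eta$ to $R$ increases $a_k$.
At a point $a$ of the chord, add to any lift a large multiple of $\ep c(y)-a$.
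This vector is tangent to the chord, has last coordinate $0$, and points strictly inward across every facet through $a$ other than $\{a_k=0\}$.
So the resulting lift is inward, and $f$ is regular.

Finally, by \eqref{eq:pair}, $Y(f)$ is a smooth manifold whose boundary is $\{c_k=0\}=\{\mu=0\}$.
Since $\xi$ is inward, the field $\bar\xi$ of Lemma~\ref{lem:field} increases $c_k$ on this boundary.
By the last assertion of Lemma~\ref{lem:collar}, the pair of $f$ is diffeomorphic to $(Y',\ell)$, and hence to $(Y,L)$.
This proves Theorem~\ref{thm:realization}.\qed

\section{Appendix}\label{sec:appendix}

\subsection{Proof of Proposition~\ref{prop:model} (1)}
A change of the metric or of $\rho$ changes $N=N(Y,L)$ by fiberwise multiplication with a smooth positive function.
So it suffices to compare neat embeddings of a fixed $N$.
We use the standard results on general position, collars and isotopy extension \cite{Hirsch}.

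Since $k\geq2\dim N+2$, neat embeddings $N\to D^k$ exist.
Consider two of them.
Their restrictions $\partial N\to S^{k-1}$ are homotopic, and they are isotopic because $k-1\geq2d+2$.
By isotopy extension and uniqueness of collars, we may assume that the two embeddings agree near $\partial N$.
They are then homotopic relative to a collar of $\partial N$, by convexity of $D^k$.
As $k\geq2\dim N+2$, general position turns the homotopy into an isotopy.
Hence a diffeomorphism of $D^k$ carries one embedding to the other, and it induces a homeomorphism of the quotients.\qed

\subsection{Proof of Proposition~\ref{prop:model} (2)}
Write $P=P(Y,L)$.
The space $P-Y=D^k-N$ is a $k$-manifold with boundary, and it is dense in $P$.
Let $y\in\Int Y$ and $J=[-1,1]$.
Trivializing a tubular neighborhood of $N$ near the fiber over $y$, we see that $y$ has a neighborhood homeomorphic to
\begin{align}\label{eq:cone}
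\R^d\times\bigl((J\times\R^p)/(J\times\{0\})\bigr).
\end{align}
Near its vertex, the second factor is the cone over $J\times S^{p-1}$.
So the local homology of $P$ at $y$ is non-zero in degree $d+p=k-1$.
Hence $P$ is not a manifold with boundary near $y$.
The set of non-manifold points is closed and lies between $\Int Y$ and $Y$, so it equals $Y$.

A homeomorphism $P(Y,L)\to P(Y',L')$ therefore restricts to a homeomorphism $Y\to Y'$.
It preserves the interiors of these manifolds and the boundaries of their complements.
In the neighborhood \eqref{eq:cone}, the boundary of $P-Y$ is
\[
\R^d\times\partial J\times(\R^p-\{0\}).
\]
Since $p\geq2$, this set has two components, one for each end of the fiber.
Thus the unit sphere bundle of $L$ over $\Int Y$ is the double covering formed by the local components of $\partial(P-Y)$, and the homeomorphism preserves this covering.
A line bundle is determined by its double covering, and the inclusion $\Int Y\to Y$ is a homotopy equivalence.
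Hence the pull-back of $L'$ is isomorphic to $L$.\qed

\end{document}
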